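# Faster Convergence of Multi-Task Gradient Descent: A Short Proof of a Corrected Error Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-task gradient descent (MTGD) mixes the iterates of several optimization tasks for a finite number of steps. Bai, Lin, Gupta, and Ong state that, for smooth strongly convex tasks and symmetric transfer, MTGD is faster than single task gradient descent when the transfer horizon satisfies a certain inequality. With that inequality as printed, the statement is false, whether one compares actual errors or error bounds. We correct one term of the inequality and prove in a few lines that, from the end of the transfer onward, the error of MTGD lies strictly below the single task bound. The proof needs no eigenvalue perturbation theory, no connectivity, and no difference between the task Hessians. The constant in the corrected term cannot be lowered in general. We also show that MTGD has a strictly smaller worst-case error after the transfer, provided that the transfer schedule is fixed and connected, the strong convexity constants are not all equal, and the admissible initial error is large relative to the distances between the optima.**

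***Index Terms*—Multi-Task Optimization, Gradient Descent, Error Bounds, Symmetric Transfer**

## I. Introduction

When several optimization problems resemble one another, progress on one may help with the others. Evolutionary multitasking exploits this by exchanging information during the search. In [1], the exchange takes place through crossover, and in [2] its intensity is learned online.

To explain the benefit theoretically, Bai, Lin, Gupta, and Ong [3] study multi-task gradient descent (MTGD). Their main result, [3, Theorem 2], asserts that symmetric transfer over a suitable horizon makes MTGD faster than single task gradient descent. Most of its proof compares two spectral radii, using Weyl's inequalities twice together with their equality case. The remainder compares two upper bounds on the error. In [4], the argument is repeated for coordinatewise transfer, and its outcome is described as a tighter upper bound. We know of no other proof.

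During transfer, MTGD has the same update as decentralized gradient descent [5], which [6] analyzes as gradient descent with a quadratic disagreement penalty. Mean Hessians and contraction estimates are standard tools for such iterations [7], [8]. We use these tools too, and we take the error recursion and the estimate of the initial error from [3].

One point must be made at the outset. **Theorem 2 of [3] is false as printed, so we do not prove it verbatim.** We prove its error bound after correcting one term in its condition on the horizon, and we add no other assumption. The contributions are as follows.

1) We give a short proof of the corrected theorem for smooth strongly convex tasks (Theorem 1). The simplification is that the horizon condition already forces the required inequality between the rates. The spectral comparison can therefore be dropped, along with the assumptions that support it.
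2) So that nothing is lost by dropping it, we settle the spectral comparison for connected transfer with one quadratic identity (Proposition 1). This yields a comparison of the worst-case errors of the two methods for fixed connected schedules, unequal strong convexity constants, and a sufficiently large initial radius (Theorem 2).
3) We show by exact examples that the printed condition is insufficient, that the constant in the corrected term is optimal, and that neither condition makes MTGD better on every individual run.

Section II recalls gradient descent. Section III contains the theorems and their proofs, Section IV gives the examples, and Section V concludes.

## II. Preliminary

### A. Tasks and Mean Hessians

There are $T\ge2$ tasks. Task $i$ minimizes a twice differentiable function $f_i:\mathbb R^d\to\mathbb R$ with

$$\xi_iI\preceq\nabla^2f_i(\theta)\preceq L_iI\quad\text{for all }\theta,\qquad 0<\xi_i\le L_i. \tag{1}$$

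Its minimizer is $\theta_i^*$. Put $\xi=\min_i\xi_i$ and $L=\max_iL_i$. The vectors $\Theta$, $\Theta^*$, and $\nabla f(\Theta)$ stack the $\theta_i$, the $\theta_i^*$, and the $\nabla f_i(\theta_i)$, and $\tilde\Theta=\Theta-\Theta^*$ is the error. Norms are Euclidean, a prime denotes transposition, and $\rho$ is the spectral radius.

Let $H(\Theta)$ be the symmetric block diagonal matrix with blocks $H_i=\int_0^1\nabla^2f_i(\theta_i^*+s(\theta_i-\theta_i^*))\,ds$. The fundamental theorem of calculus and (1) give

$$\nabla f(\Theta)=H(\Theta)\tilde\Theta,\qquad \xi I\preceq H(\Theta)\preceq LI. \tag{2}$$

### B. Gradient Descent Iteration

Single task gradient descent is $\Theta_s^{t+1}=\Theta_s^t-\alpha\nabla f(\Theta_s^t)$, started at $\Theta_s^0=\Theta^0$. By (2), each step multiplies the error by $I-\alpha H(\Theta_s^t)$. If $\eta_2$ bounds the spectral radii of these matrices, then

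$$\|\tilde\Theta_s^t\|\le\eta_2^t\|\tilde\Theta^0\|. \tag{3}$$

We call (3) the *single task bound*. For $0<\alpha\le1/L$, one may always take $\eta_2=1-\alpha\xi$.

## III. Gradient-Based Multi-Task Iteration

### A. Multi-Task Gradient Descent

Let $M^t=(m_{ij}^t)$ be the $T\times T$ transfer matrix at step $t$, and write $\mathcal M^t=M^t\otimes I_d$. The MTGD iteration is

$$\Theta^{t+1}=\mathcal M^t\Theta^t-\alpha\nabla f(\Theta^t). \tag{4}$$

The setting of [3, Theorem 2] is

$$m_{ij}^t=m_{ji}^t, \tag{5a}$$

$$m_{ij}^t\ge0,\qquad \sum_jm_{ij}^t=1,\qquad m_{ii}^t\ge\tfrac12, \tag{5b}$$

$$M^t=I\quad\text{for }t\ge T_0, \tag{5c}$$

$$0<\alpha<\frac1{2L}. \tag{6}$$

Here $T_0\ge1$ is the number of transfer steps, as in the proof in [3]. The statement there also permits transfer at step $t=T_0$. If that step is used, our results apply with $T_0+1$ in place of $T_0$.

We call $M^t$ *connected* if the graph with edges $\{i,j\}$, $m_{ij}^t>0$, is connected. Put $H^t=H(\Theta^t)$. In [3] it is further assumed that the transfer matrices are connected and belong to a finite set, and that $H_i^t\ne H_j^t$ for some $i,j$.

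### B. Notations and the Original Statement

Let $\eta_1,\eta_2$ be any numbers such that

$$\begin{aligned}\rho(\mathcal M^t-\alpha H^t)&\le\eta_1&&\text{for }t<T_0,\\ \rho(I-\alpha H^t)&\le\eta_2<1&&\text{for }t\ge T_0.\end{aligned} \tag{7}$$

Under (6), this includes the rates of [3]. There, $\eta_1$ is the maximum of $\rho(\mathcal M^t-\alpha H^t)$ and $\eta_2$ is that of $\rho(I-\alpha H^t)$, with the ranges left implicit. In accordance with their use in [3], we take the first over the transfer steps and the second, as a supremum, over both runs. TABLE I lists the remaining quantities.

TABLE I: Quantities in the horizon conditions

| Notation | Definition | Meaning |
|---|---|---|
| $g$ | $\Vert\nabla f(\Theta^0)\Vert/L$ | Lower estimate of the initial error |
| $b_0$ | $\max_{i,j}\Vert\theta_i^*-\theta_j^*\Vert$ | Diameter of the set of optima |
| $b$ | $\max_{t<T_0}\Vert(\mathcal M^t-I)\Theta^*\Vert$ | Largest bias of one transfer step |
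| $S$ | $1+\eta_1+\dots+\eta_1^{T_0-1}$ | Accumulation factor of the bias |

Theorem 2 of [3] asserts faster convergence when

$$\eta_1^{T_0}g+\frac{1-\eta_1^{T_0}}{1+\eta_1}\,b_0<\eta_2^{T_0}g. \tag{8}$$

The middle term is meant to bound the accumulated bias, and it needs two corrections. The geometric sum $S$ has denominator $1-\eta_1$ rather than $1+\eta_1$. Moreover, $b_0$ bounds the bias of each task, but need not bound the Euclidean norm of the stacked bias. The correct term is $Sb$.

### C. Faster Convergence under Symmetric Transfer

**Theorem 1.** *Assume* (1)*,* (5a)*,* (5c)*, and* (7)*. If*

$$\eta_1^{T_0}g+Sb<\eta_2^{T_0}g, \tag{9}$$

*then $\eta_1<\eta_2$, and the error of MTGD tends to zero and satisfies*

$$\|\tilde\Theta^t\|<\eta_2^t\|\tilde\Theta^0\|\qquad\text{for all }t\ge T_0. \tag{10}$$

*Proof.* By (2) and (4),

$$\tilde\Theta^{t+1}=(\mathcal M^t-\alpha H^t)\tilde\Theta^t+(\mathcal M^t-I)\Theta^*.$$

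The norm of a symmetric matrix is its spectral radius. Hence each of the first $T_0$ steps multiplies the error norm by at most $\eta_1$ and adds at most $b$, and each later step multiplies it by at most $\eta_2$. For $t\ge T_0$, this gives

$$\|\tilde\Theta^t\|\le\big(\eta_1^{T_0}\|\tilde\Theta^0\|+Sb\big)\,\eta_2^{t-T_0}. \tag{11}$$

Since $Sb\ge0$, condition (9) forces $g>0$ and $\eta_1<\eta_2$. By (2), $g\le\|\tilde\Theta^0\|$. The bracket in (11) is therefore at most $(\eta_1^{T_0}g+Sb)\|\tilde\Theta^0\|/g$, which is less than $\eta_2^{T_0}\|\tilde\Theta^0\|$ by (9). □

**Remark 1.** *The proof does not use* (5b)*, connectivity, a finite set of transfer matrices, or $H_i^t\ne H_j^t$. The step size enters only through* (7)*, and the matrices may be chosen adaptively. The Kronecker form of $\mathcal M^t$ is not used either, so the theorem also covers the coordinatewise transfer of* [4]*.*

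The next statement expresses the result through $b_0$, and gives cases in which the printed condition does suffice.

**Corollary 1.** *Assume* (1)*,* (5)*, and* (7)*, and put $\mu=\max_{i,t}(1-m_{ii}^t)$. Then* (10) *holds in each of the following cases:*

*a) $\eta_1^{T_0}g+\frac12\sqrt T\,Sb_0<\eta_2^{T_0}g$;*

*b) $T\le4$, and* (8) *holds with the denominator $1-\eta_1$;*

*c)* (8) *holds as printed, and either $b_0=0$ or $\mu\sqrt T\le(1-\eta_1)/(1+\eta_1)$.*

*Proof.* Block $i$ of $(\mathcal M^t-I)\Theta^*$ is $\sum_{j\ne i}m_{ij}^t(\theta_j^*-\theta_i^*)$, whose norm is at most $\mu b_0$. Thus

$$b\le\mu\sqrt T\,b_0\le\tfrac12\sqrt T\,b_0. \tag{12}$$

Since $(1-\eta_1)S=1-\eta_1^{T_0}$, each case implies (9). □

### D. Strict Improvement of the Rate and of the Worst Case

The proof of Theorem 1 is complete without this subsection. Here we determine when transfer strictly lowers the rate, which tells us when (9) can be met. The tool is the usual quadratic form of a graph Laplacian, which is also the penalty used in [6].

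**Proposition 1.** *Let $M$ be connected and satisfy* (5a) *and* (5b)*. Let $H=\mathrm{diag}\{H_i\}$ be symmetric with $0\prec H\preceq LI$ and smallest eigenvalue $h$. Under* (6)*, the matrix $A=M\otimes I_d-\alpha H$ satisfies*

$$\rho(A)=\lambda_{\max}(A)\le1-\alpha h=\rho(I-\alpha H).$$

*Equality holds if and only if some $v\ne0$ satisfies $H_iv=hv$ for every $i$.*

*Proof.* For a unit vector $x$ with blocks $x_i$, symmetry and the unit row sums give

$$x'Ax=1-\alpha x'Hx-D(x),\qquad D(x)=\sum_{i<j}m_{ij}\|x_i-x_j\|^2. \tag{13}$$

We have $\alpha h\le\alpha x'Hx<\frac12$ and $0\le D(x)\le2\sum_i(1-m_{ii})\|x_i\|^2\le1$. So the form (13) always exceeds $-\frac12$, and it exceeds $\frac12$ when all the $x_i$ are equal. Its maximum is therefore $\rho(A)$.

This maximum is at most $1-\alpha h$, with equality exactly when some unit $x$ has $Hx=hx$ and $D(x)=0$. By connectivity, $D(x)=0$ means that all the $x_i$ equal one vector $v$. □

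**Remark 2.** *For $d=1$, strict inequality is equivalent to the assumption $H_i\ne H_j$ for some $i,j$ made in* [3]*. For $d\ge2$ that assumption is insufficient, as $H_1=\mathrm{diag}\{1,2\}$ and $H_2=\mathrm{diag}\{1,3\}$ show.*

**Remark 3.** *Two conclusions do hold under the hypotheses of* [3] *exactly as printed. Proposition 1 gives $\eta_1<1$, so the middle term of* (8) *is nonnegative and* (8) *forces $\eta_1<\eta_2$. Also, $\tilde\Theta^t\to0$ by* (11)*, whose derivation did not use* (9)*.*

To compare the methods themselves, one also needs a lower bound for gradient descent. In the worst case, it is supplied by the well-known tightness of (3); see, e.g., [8]. We use the rate estimates suggested in [3, Remark 1]:

$$\hat\eta_1=\max_{t<T_0}\lambda_{\max}(M^t-\alpha\Xi),\qquad\hat\eta_2=1-\alpha\xi,\qquad\Xi=\mathrm{diag}\{\xi_i\}.$$

Write $\hat S=1+\hat\eta_1+\dots+\hat\eta_1^{T_0-1}$.

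**Theorem 2.** *Fix constants $0<\xi_i\le L_i$ with the $\xi_i$ not all equal, a step size satisfying* (6)*, and matrices $M^t$ that satisfy* (5) *and are connected for $t<T_0$. Given $B\ge0$ and $R>0$, let $E^t$ and $E_s^t$ be the suprema of $\|\tilde\Theta^t\|$ and $\|\tilde\Theta_s^t\|$ over all tasks satisfying* (1) *with $b_0\le B$ and all starting points with $\|\tilde\Theta^0\|\le R$. Then $\hat\eta_1<\hat\eta_2$. If, moreover,*

$$R>\frac{\sqrt T\,\hat SB}{2(\hat\eta_2^{T_0}-\hat\eta_1^{T_0})}, \tag{14}$$

*then $E^t<E_s^t=\hat\eta_2^tR$ for all $t\ge T_0$.*

*Proof.* Proposition 1 with $d=1$ and $H=\Xi$ gives $\hat\eta_1<\hat\eta_2$. For any admissible tasks, $\mathcal M^t-\alpha H^t\preceq(M^t-\alpha\Xi)\otimes I_d$. For $t<T_0$, Proposition 1 says that the spectral radius of the left side is its largest eigenvalue. Hence $\hat\eta_1,\hat\eta_2$ satisfy (7). From (11), (12), and (14),

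$$E^t\le\big(\hat\eta_1^{T_0}R+\tfrac12\sqrt T\,\hat SB\big)\hat\eta_2^{t-T_0}<\hat\eta_2^tR.$$

By (3), $E_s^t\le\hat\eta_2^tR$. Equality is attained by $f_i(\theta)=\xi_i\|\theta\|^2/2$, with an initial error of norm $R$ placed entirely on a task with $\xi_i=\xi$. □

## IV. Examples

All examples have quadratic tasks, $d=1$, and $T_0=1$. They satisfy (5) and (6), with connected $M^0$ and unequal Hessians. The matrix $H$ is constant, and we use the rates of [3], namely $\eta_1=\rho(M^0-\alpha H)$ and $\eta_2=\rho(I-\alpha H)$.

The first three examples are built from

$$f_1(\theta)=\tfrac12(\theta-\theta_1^*)^2,\qquad f_2(\theta)=\tfrac{11}2(\theta-\theta_2^*)^2,$$

with $L=11$, $\alpha=1/24$, and all $m_{ij}^0=1/2$. Then

$$M^0-\alpha H=\frac1{24}\begin{bmatrix}11&12\\12&1\end{bmatrix},\qquad I-\alpha H=\frac1{24}\begin{bmatrix}23&0\\0&13\end{bmatrix}.$$

The first matrix has eigenvalues $19/24$ and $-7/24$, so $\eta_1=19/24$ and $\eta_2=23/24$. After the transfer, each step multiplies the error of task 1 by exactly $\eta_2$.

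### A. The Printed Condition Is Insufficient

Take $\Theta^*=(0,1)'$ and $\Theta^0=(1,2)'$. Then $b_0=1$ and $g=\sqrt{122}/11>1$. Condition (8) reads $\frac5{43}b_0<\frac16g$, and it holds. However, $\tilde\Theta^1=(35,1)'/24$, so for every $t\ge1$,

$$\|\tilde\Theta^t\|\ge\tfrac{35}{23}\eta_2^t>\sqrt2\,\eta_2^t=\eta_2^t\|\tilde\Theta^0\|\ge\|\tilde\Theta_s^t\|. \tag{15}$$

The error of MTGD thus exceeds both the single task error and the single task bound. This refutes [3, Theorem 2] under either reading. It also refutes [4, Theorem 1], which has the same condition.

The counting convention for $T_0$ is not the cause. A second transfer with the same matrix at $t=1$ leaves (15) unchanged at $t=1$. It gives task 1 the error $685/576$ at $t=2$, whereas $\|\tilde\Theta_s^2\|<556/576$, so MTGD again stays behind gradient descent forever.

### B. Correcting the Denominator Alone Is Insufficient

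Take 36 copies of each task of Section IV-A, with the same optima and starting points, so that $T=72$. Set $m_{ii}^0=1/2$, set $m_{ij}^0=1/72$ between copies of different tasks, and set all other entries to zero.

On vectors that are constant within each group, $M^0-\alpha H$ acts as before. On the orthogonal complement, its eigenvalues are $11/24$ and $1/24$. Hence $\eta_1$, $\eta_2$, and $b_0$ are unchanged, while $g$ and all error norms are multiplied by 6. With the denominator $1-\eta_1$, condition (8) reads $b_0<g/6$. This now holds, yet (15) persists.

### C. Individual Runs Need Not Improve

Return to two tasks, and take $\Theta^*=0$ and $\Theta^0=(1,3)'$. Now $b=b_0=0$, so both (8) and (9) hold. We find $\tilde\Theta^1=(47,15)'/24$ and $\tilde\Theta_s^1=(23,39)'/24$. Since $47^2>23^2+39^2$, for every $t\ge1$,

$$\|\tilde\Theta^t\|\ge\tfrac{47}{24}\eta_2^{t-1}>\eta_2^{t-1}\|\tilde\Theta_s^1\|\ge\|\tilde\Theta_s^t\|.$$

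Consequently, (10) cannot be strengthened to $\|\tilde\Theta^t\|<\|\tilde\Theta_s^t\|$, whatever coefficient is placed in front of the bias.

### D. The Constant in the Corrected Term Is Optimal

We show that Theorem 1 fails if $Sb$ in (9) is replaced by $cSb$ for any fixed $0\le c<1$. Choose $\varepsilon\in(0,1)$ and $T$ such that $c<(1-\varepsilon)(1-T^{-1/2})$. Let $u=(1,0,\dots,0)'$ and $w=T^{-1/2}(1,\dots,1)'$. Take $L=1$, $\alpha=1/4$, and

$$H=I-\varepsilon uu',\qquad M^0=I-\alpha\varepsilon(I-ww'),\qquad\Theta^*=-u,\qquad\Theta^0=0.$$

Then $g=1-\varepsilon$, $b\le\alpha\varepsilon$, $S=1$, and $\eta_2=1-\alpha+\alpha\varepsilon$. Furthermore,

$$M^0-\alpha H=(1-\alpha-\alpha\varepsilon)I+\alpha\varepsilon(uu'+ww').$$

The largest eigenvalue of $uu'+ww'$ is $1+u'w=1+T^{-1/2}$, so $\eta_2-\eta_1=\alpha\varepsilon(1-T^{-1/2})$. Thus $cSb<(\eta_2-\eta_1)g$, and the weakened condition holds. But $M^0\Theta^0=\Theta^0$, so the transfer has no effect and $\tilde\Theta^t=\eta_2^tu=\eta_2^t\tilde\Theta^0$. The strict inequality (10) fails for every $t$.

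## V. Conclusion

For smooth strongly convex tasks and symmetric transfer, the corrected horizon condition (9) places the error of MTGD strictly below the single task bound from step $T_0$ onward. The proof consists of one error recursion and the triangle inequality. A correction is unavoidable, and the constant in ours is optimal in general. The guarantee does not compare individual runs, but under the assumptions of Theorem 2 it gives a strict improvement of the worst-case error. These results concern exact gradients, and we make no claim about the sampled, gradient-free algorithm of [3].
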